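\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\newenvironment{proof}{\noindent {\bf Proof:}}{\hfill $\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Lie}{\mathcal{L}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\tr}{\operatorname{trace}}

\title{\bf Mode-dependent states and the size of LMI relaxations for switched systems control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives lower bounds on the size of linear matrix inequality (LMI) relaxations for the optimal control of polynomial switched systems. Each of $m\geq2$ modes has its own state, frozen while the mode is inactive, and its dynamics and Lagrangian depend only on time and on that state. The modal moment relaxation of Claeys, Daafouz and Henrion gives every mode a copy of all $n$ state variables, and has size $O(d^{n+1})$ at order $d$. They asked whether this can be avoided. Suppose that the problem has an interior admissible arc with constant positive duty cycles and controllable linearization. We show that every LMI with cost-independent constraints, whose bounds are as good for all such Lagrangians of degree at most $d$, has size at least $d^{n+1-o(1)}$. Accuracy $\varepsilon$ for all such Lagrangians of unit $\mathcal C^1$ norm requires size at least $\varepsilon^{-n+o(1)}$. Controllability needs time-varying dynamics. For autonomous modes away from equilibrium, the bounds hold with exponents $m$ and $m-1$ instead.
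\end{abstract}

\section{Introduction}

In many switched systems, the modes are separate tasks competing for one resource. A machine works on one job at a time, and the other jobs wait in the state in which they were left. Each mode then has a small state of its own, even though the system as a whole has many variables. One would like the effort spent on optimizing the switching sequence to reflect the dimension of a mode rather than that of the system.

Global bounds for polynomial optimal control problems can be computed from the moments of occupation measures, through a hierarchy of linear matrix inequalities (LMI) \cite{sicon}. Claeys, Daafouz and Henrion \cite{CDH} specialized this method to switched systems by using one measure per mode, which removes the control variables from the measures. Mode-dependent states, however, are copied to all other modes and given zero dynamics there. With $m$ modes of one variable each, every measure lives in dimension $m+1$, and the exponential growth in $m$ is back. Whether a better treatment exists is left open in \cite[\S5.3]{CDH}.

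Two lines of work bear on this question. The first one improves and analyzes the relaxations. Sparsity in static problems allows for measures on fewer variables \cite{sparse}. For hybrid systems in which a reset map hands the state from one mode to the next, measures on the individual state spaces suffice \cite{ZMV}, but inactive modes retain no state in that model. Convergence rates are studied in \cite{KHJ,STL}. All of these are upper bounds for particular formulations.

The second line gives lower bounds valid for all formulations, by way of matrix factorizations \cite{FMPTW,GPT}. Lee, Raghavendra and Steurer \cite{LRS} obtained the first superpolynomial bounds for semidefinite formulations of explicit polytopes, and exponential bounds for combinatorial problems have appeared recently \cite{KL,BI}. For linear formulations, polytopes of small dimension can need almost as many inequalities as they have vertices \cite{KSZ}. These results concern discrete problems whose costs or constraints couple the variables directly.

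In the present problem, no vector field and no Lagrangian involves the states of two modes. The modes interact only by sharing the time axis. We show that this is enough to make the size of the relaxation in \cite{CDH} optimal, up to a factor $d^{o(1)}$, under a controllability condition.

\subsection*{Organization of the paper}

The problem and the two main theorems are stated in \S\ref{sec:problem}. A lower bound for a family of discrete functions is derived in \S\ref{sec:discrete}. These functions are realized as costs of trajectories in \S\ref{sec:embed}, and the theorems are proved in \S\ref{sec:proofs}. Extensions and examples follow in \S\ref{sec:ext} and \S\ref{sec:ex}.

\subsection*{Contributions}

We consider LMIs whose constraints may depend in any way on the system, but not on the Lagrangians. Suppose that the system has a regular arc (Def.~\ref{def:regular}) whose linearization reaches $\nu$ dimensions. Then matching the relaxation of order $d$ requires size $d^{\nu+1-o(1)}$, and accuracy $\varepsilon$ on the unit ball of $\mathcal C^k$ requires size $\varepsilon^{-\nu/k+o(1)}$. For $\nu=n$ the first exponent is exact, which answers the question of \cite{CDH} in the negative as far as size is concerned. No complexity assumption is used. We know of no earlier lower bound for this problem.

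The new construction is that of \S\ref{sec:embed}, where modes pass information to each other through the time they consume, and where an explicit certificate shows that the moment relaxation resolves the resulting problems. The discrete bound of \S\ref{sec:discrete} is a tool assembled from known arguments. It is proved because we need its precise exponent.

\subsection*{Preliminaries}

A nonnegative matrix has \emph{psd rank} at most $r$ if its entries can be written $\tr(P_iZ_j)$ with $r\times r$ matrices $P_i,Z_j\succeq0$. The symbol $\Ex$ denotes the uniform average over a finite set, and $[p]=\{1,\ldots,p\}$. A \emph{cutoff} is a smooth function with values in $[0,1]$.

We use Jackson's theorem in the following form \cite{BBL}. Let $g$ be smooth on a fixed neighborhood of a box, and let $k\geq1$. For each $D\geq1$, there is a polynomial $\hat g$ of degree at most $D$ such that, on the box,
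\begin{equation}\label{eq:jackson}
\|g-\hat g\|_{\mathcal C^1}\leq C_kD^{1-k}\|g\|_{\mathcal C^k},
\end{equation}
the norm on the right being taken on the neighborhood.

\section{LMI formulations for mode-dependent states}\label{sec:problem}

\subsection{Problem statement}

Let $m\geq2$ and $x=(x_1,\ldots,x_m)\in\R^n$, where $x_j\in\R^{n_j}$, $n_j\geq1$, is the state of mode $j$. Consider
\begin{equation}\label{eq:ocp}
\begin{array}{rl}
p^*(l)=\inf\limits_u & J_l(u):=\displaystyle\int_0^T\sum_{j=1}^m l_j(t,x_j(t))\,u_j(t)\,\diff t\\[2mm]
\mathrm{s.t.} & \dot x_j=u_jf_j(t,x_j),\quad u_j\geq0,\quad \sum_ju_j=1,\\
& x(0)=x^0,\quad x(T)=x^T,\quad x(t)\in X.
\end{array}
\end{equation}
The measurable functions $u_j$ are the duty cycles, and switching sequences correspond to $u_j\in\{0,1\}$. A pair $(x,u)$ satisfying the second line is an \emph{arc}. It is \emph{admissible} if it also satisfies the third line. A tuple $l=(l_1,\ldots,l_m)$ of polynomials $l_j(t,x_j)$ is a \emph{local Lagrangian}.

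\begin{assumption}\label{as:poly}
The $f_j$ are polynomial. The set $[0,T]\times X$ is described by finitely many polynomial inequalities $g_i\geq0$, including $g_0=1$ and $g_1=R^2-t^2-|x|^2$.
\end{assumption}
This assumption holds throughout. Norms of Lagrangians are taken on the box $\mathbf B=[-R,R]^{n+1}$.

\subsection{The modal relaxation and its competitors}

Let $\Lie_jv=\partial_tv+\nabla_{x_j}v\cdot f_j$. The unknowns of the modal relaxation of order $d$ \cite{CDH} are linear functionals $L_1,\ldots,L_m$ on the polynomials of degree at most $2d$ in \emph{all} variables $(t,x)$:
\begin{equation}\label{eq:modal}
\begin{array}{rl}
p_d^*(l)=\inf & \sum_jL_j(l_j)\\[1mm]
\mathrm{s.t.} & \sum_jL_j(\Lie_jv)=v(T,x^T)-v(0,x^0),\\[1mm]
& L_j(g_iq^2)\geq0\quad\text{for all }i,j.
\end{array}
\end{equation}
Here $v$ ranges over the monomials, and $q$ over the polynomials, for which the arguments have degree at most $2d$. The blocks of this LMI have total size $O(d^{n+1})$. By comparison, the objective involves only $O(d^{1+\max n_j})$ moments.

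\begin{definition}[LMI formulation]\label{def:form}
An LMI formulation of size $r$ consists of a set $Y=\{y:\mathcal A(y)\succeq0\}$, where $\mathcal A$ is an affine map from a Euclidean space to the symmetric $r\times r$ matrices, a point $y_u\in Y$ for each admissible arc, and an affine function $c_l$ for each local Lagrangian.
\begin{itemize}
\item It \emph{matches order $d$} if, whenever $\deg l\leq d$,
\[
c_l(y_u)=J_l(u)\ \text{for all }u,\qquad \inf_Yc_l\geq p_d^*(l).
\]
\item It is \emph{$\varepsilon$-accurate on $\mathcal C^k$} if, whenever $\max_j\|l_j\|_{\mathcal C^k}\leq1$,
\[
|c_l(y_u)-J_l(u)|\leq\varepsilon\ \text{for all }u,\qquad \inf_Yc_l\geq p^*(l)-\varepsilon.
\]
\end{itemize}
The least size of a formulation matching order $d$ is denoted by $r(d)$.
\end{definition}
This is the model of \cite{LRS}, transposed to control. Block sizes add up, linear inequalities count as blocks of size one, and linear equations are free. The variables need not be moments, and nothing needs to be computable. Relaxation \eqref{eq:modal} shows that $r(d)=O(d^{n+1})$.

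\subsection{Regular arcs and lower bounds}

The linearization along an arc $(\bar x,\bar u)$ is the system
\[
\dot{\tilde x}_j=\bar u_j\,\partial_{x_j}f_j(t,\bar x_j)\,\tilde x_j+\tilde u_j\,f_j(t,\bar x_j),\qquad \textstyle\sum_j\tilde u_j=0,
\]
with bounded measurable input $\tilde u$.

\begin{definition}[Regular arc]\label{def:regular}
An admissible arc $(\bar x,\bar u)$ is regular of rank $\nu\geq1$ if there are times $0<t_1<t_2\leq T$ such that
\begin{enumerate}
\item[(i)] for all $j$, $\bar u_j$ is bounded away from zero and $f_j(t_1,\bar x_j(t_1))\neq0$;
\item[(ii)] the states reached by the linearization at time $t_1$ from $\tilde x(0)=0$ form a space of dimension $\nu$;
\item[(iii)] every arc on $[0,t_2]$ that starts at $x^0$ and stays close enough to $\bar x$ extends to an admissible arc.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:regular}
An admissible arc that lies in the interior of $X$, has constant positive duty cycles and has a controllable linearization on $[0,T]$ is regular of rank $n$.
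\end{proposition}
\begin{proof}
The linearization has analytic coefficients, so it is controllable on every subinterval. In particular, none of the analytic functions $f_j(t,\bar x_j(t))$ vanishes identically. Choose $t_1\in(0,T)$ outside their zeros and $t_2\in(t_1,T)$. Then (i) and (ii) hold, and (iii) follows from the implicit function theorem applied to the endpoint map on $[t_2,T]$.
\end{proof}

The main results can now be stated.

\begin{theorem}\label{th:order}
If problem \eqref{eq:ocp} has a regular arc of rank $\nu$, then $r(d)\geq d^{\nu+1-o(1)}$ as $d\to\infty$. In particular, if $\nu=n$,
\[
\lim_{d\to\infty}\frac{\log r(d)}{\log d}=n+1.
\]
\end{theorem}

One might still hope for a small formulation that is weaker than \eqref{eq:modal} but converges at a reasonable rate. The second theorem limits this possibility.

\begin{theorem}\label{th:accuracy}
If problem \eqref{eq:ocp} has a regular arc of rank $\nu$, and $k\geq1$ is a fixed integer, then every formulation that is $\varepsilon$-accurate on $\mathcal C^k$ has size at least $\varepsilon^{-\nu/k+o(1)}$ as $\varepsilon\to0$.
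\end{theorem}

\section{A discrete lower bound}\label{sec:discrete}

This section constructs nonnegative functions that are sums of terms depending on few digits of their arguments, and whose table of values has almost full psd rank. The link with LMIs is the following standard lemma \cite{FMPTW,GPT}.

\begin{lemma}\label{lem:factor}
Let $Y$ be defined by an LMI of size $r$, let $y_i\in Y$, and let $c_j$ be affine functions that are nonnegative on $Y$. Then the matrix $(c_j(y_i))$ has psd rank at most $r+1$.
\end{lemma}
\begin{proof}
Take $y_0\in Y$ with $\mathcal A(y_0)$ of maximal rank. By convexity, its kernel lies in that of $\mathcal A(y)$ for all $y\in Y$, hence for all $y$ in the affine hull of $Y$. Restrict to this hull and compress $\mathcal A$ to the range of $\mathcal A(y_0)$. The LMI is now strictly feasible, so conic duality gives $c_j(y)=\tr(\mathcal A(y)Z_j)+s_j$ with $Z_j\succeq0$ and $s_j\geq0$.
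\end{proof}

\subsection{A function of high sum-of-squares degree}

For $\zeta\in\{\pm1\}^p$ and $A\subset[p]$, write $\zeta^A=\prod_{i\in A}\zeta_i$. We rely on the following result.

\begin{theorem}[Grigoriev \cite{Gri}, Schoenebeck \cite{Sch}]\label{th:xor}
There is $c_0>0$ such that, for all large $p$, there are three-element sets $A_1,\ldots,A_E\subset[p]$ and signs $\sigma_1,\ldots,\sigma_E$ with two properties. First, $\frac1E\sum_e\sigma_e\zeta^{A_e}\leq\frac15$ on $\{\pm1\}^p$. Second, some linear functional $\tilde\Ex$ on the functions on $\{\pm1\}^p$ satisfies $\tilde\Ex1=1$, $\tilde\Ex\zeta^{A_e}=\sigma_e$ for all $e$, and $\tilde\Ex g^2\geq0$ whenever $\deg g\leq c_0p$.
\end{theorem}

In the next lemma each variable is replaced by a parity, a device familiar from proof complexity. The covering step is the usual Johnson argument for direct product codes, see, e.g., \cite{IJKW}.

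\begin{lemma}\label{lem:seed}
Let $1/\delta\geq3$ be an integer. There are a product $\Omega=\Omega_1\times\cdots\times\Omega_M$ of Boolean cubes, with $\delta M$ an integer, and functions $F:\Omega\to[0,1]$ and $D:\Omega\to[-1,1]$ such that
\begin{enumerate}
\item[(a)] $F=\sum_{e=1}^EF_e$, where $|F_e|\leq1/E$ and $F_e$ depends only on the factors in a set $I_e\subset[M]$ with $|I_e|\leq\delta M$;
\item[(b)] $\Ex[DF]<0$;
\item[(c)] $\Ex[Dg^2]\geq0$ whenever $g$ is a sum of functions that each depend on at most $(1-\delta)M$ factors.
\end{enumerate}
\end{lemma}
\begin{proof}
Apply Th.~\ref{th:xor} with $p$ a large multiple of $3/\delta$. Let $B_1,\ldots,B_M$ be all subsets of $[p]$ of size $\delta p/3$, and let $\Omega_i=\{\pm1\}^{B_i}$. For $a\in\Omega$, set $\zeta_k=\prod_{i:\,k\in B_i}a_{i,k}$. Then $\zeta$ is uniformly distributed, and each $\zeta_k$ depends on $\delta M/3$ factors. Define
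\[
F_e=\frac1{2E}\Big(\frac15-\sigma_e\zeta^{A_e}\Big),\qquad D=\sum_{A\subset[p]}\hat D(A)\,\zeta^A,
\]
where $\hat D(\emptyset)=2$, $\hat D(A)=(3/4)^{|A|}\,\tilde\Ex\zeta^A$ for $0<|A|\leq\sqrt p$, and $\hat D(A)=0$ otherwise. Then $0\leq F\leq1$, (a) holds, and $\Ex[DF]=\frac12(\frac25-\frac{27}{64})<0$. Since $D$ can be rescaled afterwards, only (c) remains.

The characters of $\Omega$ are indexed by tuples of sets $\alpha_i\subset B_i$. The functions $\zeta^A$ form the subgroup of tuples $(A\cap B_i)_i$. In the basis of characters, the form $g\mapsto\Ex[Dg^2]$ is block diagonal along the cosets of this subgroup. For the functions in (c), the block of the coset of $\alpha$ is the matrix $(\hat D(A\triangle A'))$ indexed by
\[
\mathcal S=\{A\subset[p]:\ A\cap B_i=\alpha_i\text{ for at least }\delta M\text{ indices }i\}.
\]

Fix an integer $\varrho$ with $(1-\delta/3)^\varrho\leq\delta^2/2$. Two sets at Hamming distance greater than $\varrho$ agree on at most $\delta^2M/2$ of the $B_i$. If $\mathcal S$ contained $2/\delta$ sets at mutual distance greater than $\varrho$, the union of their index sets would have at least $(2-\binom{2/\delta}{2}\delta^2/2)M>M$ elements. Hence $\mathcal S$ is covered by $2/\delta$ balls of radius $\varrho$, and $|\mathcal S|\leq(2/\delta)(p+1)^\varrho$.

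Join two members of $\mathcal S$ when their distance is at most $\sqrt p$. The block splits further along the connected components. By the covering, a component has Hamming diameter at most $(2/\delta)(2\varrho+\sqrt p)\leq c_0p$. Let $A_0$ be one of its members. On the component, $(\tilde\Ex\zeta^{A\triangle A'})$ is the Gram matrix under $\tilde\Ex$ of the monomials $\zeta^{A\triangle A_0}$, so it is positive semidefinite with unit diagonal. The same holds for its entrywise product with the positive semidefinite matrix $((3/4)^{|A\triangle A'|})$. Our matrix is obtained from this product by adding the identity and deleting the entries at distance greater than $\sqrt p$. The deleted part has norm at most $|\mathcal S|(3/4)^{\sqrt p}$, which is less than one for large $p$.
\end{proof}

\subsection{From degree to psd rank}

Keep $M$, $E$ and the sets $I_e$ of Lemma~\ref{lem:seed}. For an integer $b\geq2$, let $N=b^M$ and $\Z_N=\{0,\ldots,N-1\}$, whose elements have $M$ digits in base $b$. A function from $\Z_N^k$ to $[0,1]$ is \emph{decomposable} if it is a sum of $E$ terms of absolute value at most $1/E$, the $e$-th of which depends only on the digits of its arguments in the positions $I_e$.

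\begin{proposition}\label{prop:rank}
Fix $\delta$ as above and $k\geq1$. There is $\eta>0$ such that, for all large $b$, there is a finite family of decomposable functions $F_w$ on $\Z_N^k$ with the following property. Every nonnegative matrix that is entrywise within $\eta$ of $(F_w(z))_{z,w}$ has psd rank at least $N^{k(1-2\delta)}$.
\end{proposition}

The proof follows \cite[\S\S2--4]{LRS}: one factor is replaced by the square of a matrix polynomial of low degree, which is then restricted at random. Discarding the rows of large trace gives the exponent we need.

\medskip
\begin{proof}
Let $q=b^k$, and identify $z\in\Z_N^k$ with $S\in[q]^M$, where $S_i$ lists the $i$-th digits of $z$. Let $w$ range over the tables with entries $w_{i,s}\in\Omega_i$, $i\in[M]$, $s\in[q]$. Put $w_S=(w_{i,S_i})_i$ and $F_w(S)=F(w_S)$, which is decomposable. Define $\eta$ by $\Ex[DF]=-17\eta$.

Suppose that $|\tr(P_SZ_w)-F(w_S)|\leq\eta$, with factors of size $r\leq q^M$. After compressing to the range of $\Ex_SP_S$ and applying a congruence, we have $\Ex_SP_S=I$. Then $\tr Z_w\leq2$, and the set $\mathcal G=\{S:\tr P_S\leq2r\}$ contains at least half of all $S$. The matrix
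\[
\Lambda(w)=\Ex_S\big[1_{\mathcal G}(S)\,D(w_S)\,P_S\big]
\]
satisfies $-I\preceq\Lambda\preceq I$ and $\Ex_w\tr(\Lambda Z_w)\leq-8\eta$. Its least eigenvalue is therefore at most $-2\eta$ for a fraction at least $2\eta$ of the tables. Let $H=(I-\Lambda)^\ell$, which is not identically zero. Summing over the eigenvalues gives
\[
\Ex_w\tr\big((\Lambda+\eta I)H^2\big)\leq2r(1+\eta)^{2\ell}-2\eta^2(1+2\eta)^{2\ell}.
\]
Write $\|H\|^2=\Ex_w\tr(H^\top H)$. For some $\ell=O(\log q)$, we obtain
\begin{equation}\label{eq:neg}
\Ex_w\tr(\Lambda H^2)\leq-\eta\|H\|^2.
\end{equation}

Each character in the Fourier expansion of $H$ involves at most $\ell$ entries of each row of the table. Given $S$, split $H=H_S'+H_S''$, where $H_S''$ collects the characters involving more than $(1-\delta)M$ entries of $w_S$. By Parseval's identity,
\begin{equation}\label{eq:tail}
\Ex_S\|H_S''\|^2\leq2^M(\ell/q)^{(1-\delta)M}\|H\|^2.
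\end{equation}
Once the entries outside $w_S$ are fixed, Lemma~\ref{lem:seed}(c) applies to each entry of $P_S^{1/2}H_S'$. Orthogonality also gives $\|P_S^{1/2}H_S'\|\leq\|P_S^{1/2}H\|$. Hence, for $S\in\mathcal G$,
\[
\Ex_w\big[D(w_S)\tr(P_SH^2)\big]\geq-2\|P_S^{1/2}H\|\,\|P_S^{1/2}H_S''\|\geq-2\sqrt{2r}\,\|P_S^{1/2}H\|\,\|H_S''\|.
\]
Average over $S$, and use the Cauchy--Schwarz inequality with $\Ex_S\|P_S^{1/2}H\|^2=\|H\|^2$. Together with \eqref{eq:neg} and \eqref{eq:tail}, this gives $\eta^2\leq2^{M+3}\,r\,(\ell/q)^{(1-\delta)M}$. As $q^M=N^k$, the claim follows for large $b$.
\end{proof}

\section{Communication through the time axis}\label{sec:embed}

This section realizes decomposable functions as costs. A short time window is divided into $N$ rounds. In each round, the \emph{senders} $j<m$ read digits from their own states, and a penalty forces them to run ahead of schedule by amounts that encode these digits. Since the duty cycles sum to one, the \emph{receiver} $m$ falls behind by the total, which it can read from its own state.

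Fix a regular arc of rank $\nu$ and a number $\delta$ as in \S\ref{sec:discrete}. For each $\rho\in\Z_N$, let a decomposable function $F^\rho$ on $\Z_N^\nu$ be given. With a small constant $h_0>0$ chosen below, set
\[
Q=N^{\nu\delta},\qquad h=h_0/N,\qquad \tau=hQ^{-5},\qquad t_\rho=t_1+(\rho+\tfrac12)h.
\]
Round $\rho$ is the interval $[t_\rho,t_\rho+\tau]$. The base $b$ is taken large. Constants may depend on the system, on the arc and on $\delta$, but not on $b$, $\rho$ or $F^\rho$.

Multiply each $f_j$ by a compactly supported cutoff in $(t,x_j)$, leaving it unchanged near $\mathbf B$. This affects neither the admissible arcs nor any identity on $\mathbf B$, and it lets us work on the whole space.

\subsection{Clocks and labels}

Let $x^*=\bar x(t_1)$. By (i) and the flow-box theorem, with $t$ as a parameter, there are neighborhoods $O_j$ of $x_j^*$ and smooth compactly supported functions $\theta_j(t,x_j)$ such that $\nabla_{x_j}\theta_j\cdot f_j=1$ for $x_j\in O_j$ and $t$ near $t_1$. Let $\chi_j(x_j)$ be a cutoff with compact support in $O_j$ and equal to one near $x_j^*$. For round $\rho$, define
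\[
s=\frac{t-t_\rho}{\tau},\qquad \xi_j=\frac{\theta_j(t_\rho,x_j)}{\tau}-\frac sm .
\]
Thus $\xi_j$ measures the lead of mode $j$ over a schedule with equal duty cycles. Along an arc with $x_j\in O_j$,
\begin{equation}\label{eq:xi}
\frac{\diff\xi_j}{\diff s}=u_j\big(1+O(|t-t_\rho|)\big)-\frac1m.
\end{equation}
If this holds for all $j$, then $\sum_j\xi_j$ varies by $O(\tau)$ during the round.

Select $\nu$ coordinates of $\R^n$ onto which the space in (ii) projects bijectively. By the inverse function theorem, for each $z\in\Z_N^\nu$ there is an arc $(x^z,u^z)$ from $x^0$ such that $u^z=\bar u+O(h_0)$, $u^z=\bar u$ after $t_1$, and the selected coordinates of $x^z(t_1)-x^*$ equal $hz$. Fix $h_0<t_2-t_1$ so small that the $u_j^z$ are bounded away from zero and that the identity for $\theta_j$ holds on $[t_1,t_1+h_0]$. We also require that every arc from $x^0$ staying within $h_0$ of some $x^z$ on $[0,t_2]$ is covered by (iii), and has all $\chi_j=1$ on $[t_1,t_1+h_0]$.

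Let $\Phi_j$ be the backward flow of $\dot x_j=\bar u_jf_j$ from $t_\rho$ to $t_1$, and let $\lambda_j(x_j)$ list the selected coordinates of $(\Phi_j(x_j)-x_j^*)/h$. Then $(\lambda_1,\ldots,\lambda_m)=z$ at the point $x^z(t_\rho)$. The \emph{label} $z_j(x_j)$ is the integer point nearest to $\lambda_j(x_j)$, reduced modulo $N$, and $z(x)=(z_1(x_1),\ldots,z_m(x_m))$.

Let $\phi_j$ and $\phi_j^+$ be fixed periodic cutoffs in $\lambda_j$. In terms of the maximum-norm distance to the integer lattice, $\phi_j$ is one up to $1/8$ and zero beyond $1/4$, while $\phi_j^+$ is one up to $1/4$ and zero beyond $3/8$. Both are identically one if mode $j$ has no selected coordinate.

\subsection{The cost of a round}

Fix a round and write $F=F^\rho=\sum_eF_e$. Writing the senders' digits in positions $I_e$ side by side gives an integer $q_e=\sum_{j<m}q_{e,j}(z_j)<Q$, with nonnegative summands. Hence $F_e(z)=\tilde F_e(q_e,z_m)$ for some function with $|\tilde F_e|\leq1/E$.

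For $e=0,\ldots,E+1$, fix cutoffs $\alpha_e(s)$ with disjoint supports in $(0.4,0.6)$. Fix smooth functions $\beta_e(s)\geq0$ of integral one, supported in intervals on which $\alpha_e=1$. Let $\omega=\omega_0/Q$, where the constant $\omega_0>0$ satisfies $m\omega_0\leq1/2$ and $\omega_0|\alpha_e'|\leq1/(4m^2)$. The messages of sender $j$ are the smooth functions of $x_j$
\[
\gamma_{0,j}=0,\qquad \gamma_{e,j}=\omega\,\phi_j^+\,q_{e,j}(z_j)\quad(1\leq e\leq E),\qquad \gamma_{E+1,j}=\omega(1-\phi_j).
\]
They take values in $[0,\omega_0]$ and do not depend on $F$.

Let $\chi$ be a cutoff supported in $(-1/2,1/2)$ and equal to one on $[-1/5,1/5]$. Let $\Gamma(\xi)$ be a cutoff that is one for $\omega/5\leq|\xi|\leq2$, vanishes for $|\xi|\leq\omega/10$ and for $|\xi|\geq3$, and has $i$-th derivative $O(Q^i)$. The receiver uses the functions
\[
H_0=H_{E+1}=\chi_m\,\Gamma(\xi),\qquad
H_e=\chi_m\phi_m\sum_{q=0}^{Q-1}\tilde F_e(q,z_m)\,\chi(\xi/\omega+q)\quad(1\leq e\leq E)
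\]
of $(\xi,x_m)$, defined for $|\xi|\leq Q^4/2$ and extended with period $Q^4$ in $\xi$. Their Lipschitz constants are $O(Q)$ in $\xi$ and $O(1/h)$ in $x_m$. If the receiver starts with lead $\xi$ and transmission is perfect, it pays
\[
\Psi(x,\xi)=\sum_{e=0}^{E+1}H_e\Big(\xi-\sum_{j<m}\gamma_{e,j}(x_j),\ x_m\Big).
\]

\begin{lemma}\label{lem:static}
The function $\Psi$ is nonnegative. It equals $F(z(x))$ if $\chi_m=\phi_1=\cdots=\phi_m=1$ and $\xi$ is within $\omega/10$ of $Q^4\Z$.
\end{lemma}
\begin{proof}
Assume $|\xi|\leq Q^4/2$. The terms $e=0$ and $e=E+1$ are nonnegative. The others sum to at least $-\chi_m$, and they vanish if $|\xi|>2$. If $\omega/5\leq|\xi|\leq2$, the term $e=0$ equals $\chi_m$. If $|\xi|<\omega/5$ and $\phi_j=0$ for some sender, the term $e=E+1$ equals $\chi_m$. In the remaining case, $|\xi|<\omega/5$ and $\phi_j^+=1$ for all senders, so the terms $1\leq e\leq E$ sum to $\chi_m\phi_mF(z(x))\geq0$. Under the conditions of the second claim, the two extra terms vanish.
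\end{proof}

Let $a(s)$ be a cutoff supported in $(0.3,0.7)$ and equal to one on $[0.4,0.6]$. For each sender, set
\[
\zeta_j=\xi_j-\sum_e\alpha_e(s)\gamma_{e,j}(x_j),\qquad
U_j=Q^3a(s)^2\big(\sin^2(\pi Q^2\zeta_j)+(1-\chi_j)^2\big).
\]
In the scaled variables $(s,x/\tau)$, all derivatives of $\xi_j$ and $\zeta_j$ of positive order are bounded. Set further
\[
G_m=m\sum_e\beta_e(s)H_e(\xi_m,x_m),\qquad G_i=0\quad(i<m),\qquad W_i=G_i+\sum_{j<m}U_j.
\]
The \emph{cost of the round} along an arc is $\int_0^1\sum_iW_iu_i\,\diff s$. It will be converted into the cost of local Lagrangians in \S\ref{sec:proofs}.

\begin{lemma}\label{lem:round}
Consider any arc defined on the round, with any initial state.
\begin{enumerate}
\item[(a)] If $x_j$ stays in $O_j$ for all $j$, and each $\zeta_j$ varies by at most $Q^{-2}$ on $[0.4,0.6]$, then $\int_0^1G_mu_m\,\diff s=\Psi(x,\xi_m)|_{s=0.4}+O(1/Q)$.
\item[(b)] In all cases, the cost of the round is at least $-O(1/Q)$.
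\end{enumerate}
\end{lemma}
\begin{proof}
(a) The state moves by $O(\tau)$, so the messages vary by $O(\tau/h)=O(Q^{-5})$. Since $\sum_j\xi_j$ varies by $O(\tau)$, we have
\[
\xi_m(s)=\Big(\xi_m-\sum_{j<m}\gamma_{e,j}\Big)\Big|_{s=0.4}+O(Q^{-2})\qquad\text{on the support of }\beta_e.
\]
On this support, $H_e$ therefore equals the $e$-th term of $\Psi$ up to $O(1/Q)$. Moreover, \eqref{eq:xi} and an integration by parts give
\[
m\int\beta_eu_m\,\diff s=1-m\int\beta_e'\,\xi_m\,\diff s+O(\tau)=1+O(Q^{-2}).
\]

(b) We always have $U_j\geq0$ and $\int G_mu_m\,\diff s\geq-m$. If $\chi_m$ vanishes throughout the round, so does $G_m$. If $\chi_j$ vanishes throughout for a sender, then $\int U_j\,\diff s\geq Q^3/5>m$. Otherwise each $x_j$ meets the support of $\chi_j$, and hence stays in $O_j$. If some $\zeta_j$ varies by more than $Q^{-2}$ on $[0.4,0.6]$, it crosses a full period of the squared sine at a speed bounded by a constant $C$. Then $\int U_j\,\diff s\geq Q/(2C)>m$. In the remaining case, (a) and Lemma~\ref{lem:static} apply.
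\end{proof}

\subsection{A sum-of-squares certificate}

To control $p_d^*$, Lemma~\ref{lem:round}(b) must be turned into an identity between smooth functions. We smooth a value function, as is classical in the duality theory of optimal control \cite{Vinter}. The error is confined to the region where $\xi_m$ is near $Q^4\Z$, so that an arc can avoid paying for it in most rounds.

Call a smooth function \emph{tame} if, for all $i\geq0$, its derivatives of order $i$ in $(s,x/\tau)$ are bounded by $C_iQ^{c(i+1)}$, where $c$ is an absolute constant. In particular, $c$ does not depend on $\delta$. The functions $U_j$ and $G_i$ are tame. Up to an increase of $c$, tameness is preserved by sums, products and derivatives, and by reciprocals and square roots of functions bounded below by an absolute power of $Q$.

\begin{lemma}\label{lem:cert}
There are tame functions $U_m(t,x_m)$, $v(t,x)$ and $g_{i,k}(t,x)$, supported in $0<s<1$, such that
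\[
W_i+U_m-\tau\Lie_iv=\sum_{k=1}^{2m-1}g_{i,k}^2,\qquad i=1,\ldots,m.
\]
Moreover, $0\leq U_m\leq O(1/Q)$, and $U_m=0$ where $\operatorname{dist}(\xi_m,Q^4\Z)\geq Q^4/4$.
\end{lemma}
\begin{proof}
In the scaled variables, the vector fields $\tau\Lie_i$ are bounded and uniformly Lipschitz. The functions $W_i$ are $O(Q^3)$, with Lipschitz constant $O(Q^5)$. Let $V(s,x)$ be the infimum of $\int_0^s\sum_iW_iu_i$ over all arcs ending at $(s,x)$, with free initial state. For each fixed control, this integral is $O(Q^3)$ and is $O(Q^5)$-Lipschitz in the endpoint, so the same holds for $V$. By dynamic programming, $\tau\Lie_iV\leq W_i$ wherever $V$ is differentiable. In addition, $V=0$ for $s\leq0.3$, and $V\geq-O(1/Q)$ for $s\geq0.7$ by Lemma~\ref{lem:round}(b).

Let $\tilde V$ be a mollification of $V$ at radius $Q^{-6}$, defined for $s\leq0.9$. It is tame, and the Lipschitz bounds give $\tau\Lie_i\tilde V\leq W_i+O(1/Q)$. Let $\kappa(s)$ be a nonincreasing cutoff, equal to one for $s\leq0.75$ and to zero for $s\geq0.8$. Let $\psi$ be a fixed $1$-periodic cutoff in $\xi_m/Q^4$, equal to one within $1/16$ of $\Z$ and to zero beyond $1/8$. Put $v=\kappa\psi\tilde V$. Then
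\[
\tau\Lie_iv=\kappa\psi\,\tau\Lie_i\tilde V+\kappa'\psi\tilde V+\kappa\tilde V\,\tau\Lie_i\psi\leq\kappa\psi W_i+C_0/Q\leq W_i+C_0/Q
\]
for a constant $C_0\geq1$. The first inequality uses $\tilde V\geq-O(1/Q)$ where $\kappa'<0$, and $\tau\Lie_i\psi=O(Q^{-4})$. The second holds because $W_i\geq0$ where $\kappa\psi\neq1$.

Let $g$ be a fixed cutoff in $(s,\xi_m/Q^4)$, $1$-periodic in its second argument. We take it equal to one when $0.1\leq s\leq0.9$ and that argument is within $1/6$ of $\Z$, and supported where $0<s<1$ and it is within $1/4$ of $\Z$. Put $U_m=2C_0g^2/Q$. The function $\Sigma=\sum_{j=1}^mU_j$ is a sum of $2m-1$ tame squares supported in $0<s<1$, and
\[
W_i+U_m-\tau\Lie_iv=\Sigma+\mathcal E_i,\qquad \mathcal E_i=G_i-\tau\Lie_iv.
\]
The support of $\mathcal E_i$ lies in the interior of $\{g=1\}$, where both $\Sigma$ and $\Sigma+\mathcal E_i$ are at least $1/Q$. Hence $(1+\mathcal E_i/\Sigma)^{1/2}$, extended by one, is smooth and tame. Multiplying it by the $2m-1$ functions whose squares make up $\Sigma$ gives the $g_{i,k}$.
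\end{proof}

\subsection{Test arcs}

\begin{lemma}\label{lem:arcs}
For every $z\in\Z_N^\nu$ and every set $\mathcal R\subset\Z_N$, there is an admissible arc, independent of the functions $F^\rho$, along which the cost of round $\rho$ is
\[
F^\rho(z)+O(1/Q)\ \text{ if }\rho\in\mathcal R,\qquad\text{exactly }0\ \text{ if }\rho\notin\mathcal R.
\]
This remains true if $U_m$ is added to every $W_i$.
\end{lemma}
\begin{proof}
We modify $u^z$ around each round. For any arc $(x,u)$ from $x^0$, an integration by parts and Gronwall's inequality give
\begin{equation}\label{eq:stab}
|x(t)-x^z(t)|\leq C\sup_{t'\leq t}\Big|\int_0^{t'}(u-u^z)\Big|.
\end{equation}
Starting at $s=-4Q^4$, proceed as follows.
\begin{enumerate}
\item Run mode $m$ alone until $\xi_m\equiv0$ modulo $Q^4$ if $\rho\in\mathcal R$, or $\xi_m\equiv Q^4/2$ otherwise. By \eqref{eq:xi}, this takes at most $3Q^4$ units of $s$.
\item Keep $\xi_m$ constant until $s=-2m^2Q^{-2}$, sharing the remaining duty cycle equally among the senders.
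\item Until $s=0$, move each $\xi_j$, $j<m$, at constant speed to the nearest point of $Q^{-2}\Z$. The speed is at most $1/(4m^2)$, and $\xi_m$ changes by $O(Q^{-2})$.
\item During the round, keep each $\zeta_j$ constant.
\item For a further time $h/4$, use $u^z$ plus a constant vector, chosen so that $\int_0^t(u-u^z)$ returns to zero.
\end{enumerate}
In steps 3 and 4, the prescribed motion determines each $u_j$, $j<m$, as a smooth feedback. Indeed, the coefficient of $u_j$ in the derivative of $\xi_j$ or $\zeta_j$ is $1+o(1)$. By the choice of $\omega_0$, we get $|u_j-1/m|\leq1/(2m^2)$, and hence $u_m>0$. Step 2 is feasible for the same reason. Steps 1--4 last a time $O(h/Q)$, so the vector in step 5 is $O(1/Q)$ and has zero sum, which makes that step feasible too.

The modifications for different rounds do not overlap. By \eqref{eq:stab}, $|x-x^z|=O(h/Q)$ at all times up to $t_2$. Thus all $\chi_j=1$ during the modifications, which justifies the use of \eqref{eq:xi}. In every round, all $\phi_j=1$ and $z(x)=z$. By (iii), the arc extends to an admissible one.

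The penalties $U_j$, $j<m$, vanish along this arc. If $\rho\notin\mathcal R$, then $\xi_m\equiv Q^4/2+O(1)$ during the round, so $G_m$ and $U_m$ vanish as well. If $\rho\in\mathcal R$, then $\xi_m\equiv O(Q^{-2})$ at $s=0.4$, and Lemmas~\ref{lem:static} and~\ref{lem:round}(a) give the stated cost.
\end{proof}

\section{Size of LMI formulations}\label{sec:proofs}

\subsection{Local Lagrangians}

The penalty $U_j$ is charged whichever mode is active, so the $W_i$ are not local. Because inactive states are frozen, this can be repaired by an integration by parts. Sum over the rounds to get $\bar U_j=\tau^{-1}\sum_\rho U_j^\rho$ and $\bar G_j=\tau^{-1}\sum_\rho G_j^\rho$, for $j=1,\ldots,m$, and define
\[
P_j(t,x_j)=\int_t^T\bar U_j(t',x_j)\,\diff t',\qquad P_0=\sum_{j=1}^mP_j(0,x_j^0),
\]
\begin{equation}\label{eq:lagr}
l_j=\bar G_j+\nabla_{x_j}P_j\cdot f_j+P_0/T.
\end{equation}
Each $l_j$ is a smooth function of $(t,x_j)$ only. The function $P=\sum_{j=1}^mP_j-(1-t/T)P_0$ vanishes at $(0,x^0)$ and for $t=T$, and
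\begin{equation}\label{eq:gauge}
l_i-\Lie_iP=\bar G_i+\sum_{j=1}^m\bar U_j.
\end{equation}
Consequently, $J_l(u)$ is the sum of the costs of all rounds, with $U_m$ included.

\subsection{Matching the modal relaxation}

We need one standard estimate on truncated moments.

\begin{lemma}\label{lem:cheb}
If $(L_j)$ is feasible for \eqref{eq:modal} and $q$ is a polynomial of degree at most $d$, then $|L_j(q)|\leq Cd^{n+1}\sup_{\mathbf B}|q|$.
\end{lemma}
\begin{proof}
The test function $v=t$ gives $0\leq L_j(1)\leq T$. Scale $\mathbf B$ to $[-1,1]^{n+1}$, and let $\mathsf T=\prod_i\mathsf T_i$ be a product of Chebyshev polynomials in the coordinates $y_i$, of total degree at most $d$. We have $1-\mathsf T^2=\sum_i(1-\mathsf T_i^2)\prod_{k<i}\mathsf T_k^2$. Each $1-\mathsf T_i^2$ is a square times $1-y_i^2=(1-|y|^2)+\sum_{k\neq i}y_k^2$. Hence $L_j(\mathsf T^2)\leq L_j(1)$, and $|L_j(\mathsf T)|\leq T$ by the Cauchy--Schwarz inequality. The Chebyshev expansion of $q$ has $O(d^{n+1})$ coefficients, each of them $O(\sup_{\mathbf B}|q|)$.
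\end{proof}

\noindent{\bf Proof of Theorem~\ref{th:order}:}
Take the family $F_w$ of Prop.~\ref{prop:rank} with $\nu+1$ arguments, and apply the construction to $F^\rho=F_w(\cdot,\rho)$. Let $l^w$ be given by \eqref{eq:lagr}, and let $v=P+\sum_\rho v^\rho$. Since the rounds are disjoint, Lemma~\ref{lem:cert} and \eqref{eq:gauge} give
\begin{equation}\label{eq:sos}
l_i^w-\Lie_iv=\sum_{k=1}^{2m-1}\bar g_{i,k}^2,\qquad \bar g_{i,k}=\tau^{-1/2}\sum_\rho g_{i,k}^\rho,
\end{equation}
with $v(0,x^0)=0$ and $v(T,\cdot)=0$. Near $\mathbf B$, the derivatives of order $\ell$ of $l_i^w$, $v$ and $\bar g_{i,k}$ are at most $C_\ell B^{\ell+2}$, where
\[
B=Q^c/\tau=N^{1+(c+5)\nu\delta}/h_0
\]
and $c$ is the absolute constant in the definition of tameness.

Given a large $d$, take the largest $b$ such that $B^{1+\delta}\leq d$. Approximate the functions in \eqref{eq:sos} by polynomials of degree at most $d/2$, using only the variables $(t,x_i)$ for $l_i^w$. By \eqref{eq:jackson}, the errors in $\mathcal C^1(\mathbf B)$ are $O(d^{3-\ell\delta/(1+\delta)})$ for every $\ell$. The polynomials thus satisfy \eqref{eq:sos} up to a remainder of degree at most $d$, whose supremum on $\mathbf B$ decays faster than any power of $d$. Apply feasible functionals $L_i$ to these identities and sum over $i$. The squares contribute nonnegative terms, the terms $\Lie_i\hat v$ contribute $\hat v(T,x^T)-\hat v(0,x^0)=o(1)$, and the remainders contribute $o(1)$ by Lemma~\ref{lem:cheb}. Hence the local Lagrangians $\hat l^w$ satisfy
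\[
p_d^*(\hat l^w)\geq-o(1)\qquad\text{uniformly in }w.
\]

Let $u_{z,\rho}$ be the arc of Lemma~\ref{lem:arcs} for $\mathcal R=\{\rho\}$. It does not depend on $w$, and $J_{\hat l^w}(u_{z,\rho})=F_w(z,\rho)+o(1)$ uniformly. In a formulation matching order $d$, the affine functions $c_{\hat l^w}+\eta/2$ are therefore nonnegative on $Y$. Their values at the points of these arcs are within $\eta$ of $F_w(z,\rho)$. By Lemma~\ref{lem:factor} and Prop.~\ref{prop:rank}, $r(d)+1\geq N^{(\nu+1)(1-2\delta)}$. The maximality of $b$ now gives
\[
\liminf_{d\to\infty}\frac{\log r(d)}{\log d}\geq\frac{(\nu+1)(1-2\delta)}{(1+\delta)(1+(c+5)\nu\delta)}.
\]
As $c$ does not depend on $\delta$, letting $\delta\to0$ completes the proof.\hfill$\Box$

\subsection{Reaching a given accuracy}

\noindent{\bf Proof of Theorem~\ref{th:accuracy}:}
Take the family $F_w$ with $\nu$ arguments, and let $F^\rho=F_w$ in every round. No certificate is needed, so we set $U_m=0$ in the definition of $l^w$. Let $u_z$ be the arc of Lemma~\ref{lem:arcs} for $\mathcal R=\Z_N$. By that lemma and Lemma~\ref{lem:round}(b),
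\begin{equation}\label{eq:all}
J_{l^w}(u_z)=NF_w(z)+O(N/Q),\qquad p^*(l^w)\geq-O(N/Q).
\end{equation}

To bound the norm of $l^w$, we check that the oscillations of $P_j$ do not accumulate over the rounds. At a given time, at most one round contributes partially to $P_j$, and this contribution is tame. Each complete round contributes
\[
Q^3\Big(\frac12+(1-\chi_j)^2\Big)\int_0^1a^2\,\diff s-\frac{Q^3}2\int_0^1a^2\cos(2\pi Q^2\zeta_j)\,\diff s.
\]
The derivatives of the first term in $x_j$ are $O(Q^3)$. In the second term, $x_j$ is fixed and $\partial_s\zeta_j\leq-1/(2m)$. Repeated integration by parts shows that this term and its derivatives in $x_j/\tau$ decay faster than any power of $Q$, hence of $N$. Since $N=O(1/\tau)$, we conclude from \eqref{eq:lagr} that
\[
1+\max_j\|l_j^w\|_{\mathcal C^k}\leq K:=CN^{k+1}Q^{c_k},
\]
where $c_k$ depends only on $k$.

Choose polynomials $\hat l_j^w(t,x_j)$ within distance one of $l_j^w$ in $\mathcal C^k$. This changes all costs by at most $T$, and $\hat l^w/K$ has norm at most one. Given a small $\varepsilon$, take the largest $b$ with $\varepsilon K/N\leq\eta/4$. In an $\varepsilon$-accurate formulation, the affine functions $(K/N)\,c_{\hat l^w/K}+\eta/2$ are nonnegative on $Y$ by \eqref{eq:all}. Their values at the points of the arcs $u_z$ are within $\eta$ of $F_w(z)$. Hence the size $r$ satisfies $r+1\geq N^{\nu(1-2\delta)}$, while $N^{k+c_k\nu\delta}$ is at least a constant times $1/\varepsilon$. Letting $\delta\to0$ completes the proof.\hfill$\Box$

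\section{Extensions}\label{sec:ext}

\subsection{Free terminal state}

When $x(T)$ is free, the term $v(T,x^T)$ in \eqref{eq:modal} becomes $L_T(v(T,\cdot))$. Here $L_T$ is a further unknown functional of mass one, subject to the positivity constraints of $X$, including $R^2-|x|^2\geq0$. Both theorems remain true. Indeed, the function $v$ in \eqref{eq:sos} vanishes for all $x$ at $t=T$, so the new term is $o(1)$ by the argument of Lemma~\ref{lem:cheb}.

Condition (iii) then holds, with $t_2=T$, for every arc in the interior of $X$. For such an arc, the finitely many test arcs can be approximated by switching sequences, with arbitrarily small changes in the finitely many costs involved. The bounds therefore also hold if Def.~\ref{def:form} asks for points $y_u$ only for switching sequences.

\subsection{Measures on fewer variables}

Consider a hierarchy built from the moments of degree $O(d)$ of a fixed number of measures, each on at most $\ell$ variables, so that its size is $O(d^\ell)$. The variables may be nonlinear functions of $(t,x)$, and the measures may be linked by any linear equations. Suppose that there is a regular arc of rank $\nu$. By Th.~\ref{th:order}, the hierarchy cannot match order $d$ for large $d$ unless $\ell\geq\nu+1$. By Th.~\ref{th:accuracy}, its accuracy on $\mathcal C^1$ is no better than $d^{-\ell/\nu-o(1)}$.

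These statements are asymptotic, and they concern the worst case over Lagrangians of growing degree. They do not exclude savings for a particular Lagrangian, or for constraints designed after the Lagrangian is known.

\section{Examples}\label{sec:ex}

\subsection{Time-varying integrators}

Choose any dimensions $n_1,\ldots,n_m$, and distribute the monomials $1,t,\ldots,t^{n-1}$ among the components of $f_1,\ldots,f_m$. With scalar states, this is the system $\dot x_j=t^{j-1}u_j$. Let $T=1$, $x^0=0$ and $X=[-1,1]^n$, and let $x^T$ be the endpoint of the arc $\bar u_j=1/m$.

A covector $(p_1,\ldots,p_m)$ annihilates the reachable space of the linearization only if the polynomials $p_j\cdot f_j(t)$ all coincide, which forces $p=0$. By Prop.~\ref{prop:regular} and Th.~\ref{th:order},
\[
r(d)=d^{n+1-o(1)}.
\]
With scalar states, the objective involves $O(d^2)$ moments, and yet an LMI of size $d^{m+1-o(1)}$ is needed. A hierarchy using only measures on the planes $(t,x_j)$ has accuracy at best $d^{-2/m-o(1)}$ on $\mathcal C^1$.

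\subsection{Autonomous modes}

Suppose that $f_j=f_j(x_j)$ and $f_j(x_j^0)\neq0$ for all $j$. Then $x_j(t)=\varphi_j(\int_0^tu_j)$, where $\varphi_j$ is the integral curve through $x_j^0$. Consider an interior admissible arc with constant positive duty cycles. The $\varphi_j$ are immersions and the times spent in the modes sum to $t$, so (i) and (ii) hold with $\nu=m-1$ for any $0<t_1<t_2<T$. Along an arc uniformly close to $\bar x$, these times remain close to those of $\bar x$, by continuity and local injectivity of $\varphi_j$. Constant duty cycles on $[t_2,T]$ correct the difference, which gives (iii). Hence $r(d)\geq d^{m-o(1)}$, and accuracy $\varepsilon$ on $\mathcal C^1$ requires size $\varepsilon^{-(m-1)+o(1)}$.

\subsection{Stopwatches}

The simplest autonomous case is $\dot x_j=u_j$, with $x^0=0$, $x^T=(1,\ldots,1)$, $T=m$ and $X=[-2,2]^m$. Each state records the time spent in its mode. Adding the valid equation $t=\sum_jx_j$ to \eqref{eq:modal} eliminates one variable and can only improve the bounds. Therefore $r(d)=O(d^m)$, and the exponent is again exact:
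\[
r(d)=d^{m-o(1)}.
\]

For Th.~\ref{th:accuracy} a gap remains. Every admissible arc is within $O(h)$ of a monotone path in a grid of mesh $h$ on $[0,1]^m$. By integration by parts, their costs differ by $O(h)$ on the unit ball of $\mathcal C^1$. The shortest-path linear program on the grid thus gives an $\varepsilon$-accurate formulation of size $O(\varepsilon^{-m})$. The optimal exponent lies between $m-1$ and $m$, and we have not determined it.

\end{document}
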